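\documentclass[11pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{\Alph{condition}}

\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\Large\bfseries A sharp replacement for the local entropy condition\\ in the Wasserstein space on an interval\par}
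\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{1em}

\begin{abstract}
The local entropy condition used for M-estimation in metric spaces fails in the quadratic Wasserstein space of distributions on a compact interval. We determine the worst-case size of the empirical process that this condition is meant to control. Consider a bounded loss of the distance that satisfies an $L^2$ continuity condition of order $\gamma$, with regression weights of either sign. The modulus of the process over a ball of radius $\delta$ is at most of order $\delta^\gamma$ for $1/2<\gamma\le1$, as in finite dimensions, of order $\delta^{1/2}\log^{3/4}(1/\delta)$ for $\gamma=1/2$, and of order $\delta^{2\gamma-1/2}$ for $1/4<\gamma<1/2$. At every center with a density bounded away from zero and infinity, each order is attained by some loss and some response distribution. The logarithm cannot be avoided by changing the estimator. Over large enough classes of response distributions with bounded densities of squared distances and quadratic growth, the minimax rate for the center of the most probable ball of a small fixed radius is $n^{-1/3}\sqrt{\log n}$, in place of the classical $n^{-1/3}$. We also find the pointwise minimax rate for a regression version of this problem with uniform design.
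\end{abstract}

\section{Introduction}

Samples whose elements are probability distributions arise in many applications, and the Wasserstein metric is a standard way of comparing them \citep{PZ2020}. Location parameters and regression functions for such data are defined by minimizing an expected loss of a distance. The best-known example is Fr\'echet regression \citep{PM2019,CM2022}, which uses the squared distance. Robust and modal procedures use other losses, which may be neither convex nor continuous.

Let $\W$ be the set of distribution functions of probability measures on $[0,1]$, with the metric $d(F,G):=\|F^{-1}-G^{-1}\|$. Here $F^{-1}$ is the quantile function, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,1]$. Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ with $Y\in\W$. Given a bounded Borel loss $\rho:\R\to\R$ and a real weight function $w$ with $\|w\|_2^2:=\E w(X)^2\in(0,\infty)$, put $\rho_G(Y):=\rho(d^2(Y,G))$ and
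\[
M(G):=\E\big(w(X)\rho_G(Y)\big),\qquad M_n(G):=\frac1n\sum_{i=1}^nw(X_i)\rho_G(Y_i).
\]
If $\rho(u)=u$ on $[0,1]$, suitable signed weights give the criteria of global and local Fr\'echet regression. If $w=1$ and $\rho=\one_{(t^2,\infty)}$, a minimizer of $M_n$ is the center of a most populated ball of radius $t$, which is the metric version of the mode estimator of \citet{Chernoff1964}. Convergence rates for a target $F$ are derived from the local modulus
\[
\Phi_n(F,\delta):=\E\sup_{G\in\W:\,d(G,F)\le\delta}\sqrt n\,\big|(M_n-M)(G)-(M_n-M)(F)\big|.
\]
Let $B(F,\delta)$ be the open ball and $N(r,\cdot,d)$ the covering number at radius $r$. For the squared distance, $\Phi_n$ is usually bounded by means of the following assumption.

\begin{condition}\label{con:A}
As $\delta\to0$, $\int_0^1\sqrt{1+\log N(\delta\epsilon,B(F,\delta),d)}\dd\epsilon=O(1)$.
\end{condition}

Call $F\in\W$ \emph{regular} if it has a density bounded away from zero and infinity on $[0,1]$. \citet{IJP2026} showed that at a regular $F$ this integral grows at least like $\sqrt{\log(1/\delta)}$. They asked for a comparable upper bound, with a view to the statistical problems on $\W$ that need empirical-process theory. \citet{IJ2026} then found that the exact order is $\delta^{-1/2}$. Arguments based on these covering numbers, such as that of \citet{IJP2025}, therefore lose a power of $\delta$. For the squared distance and other power losses, entropy can be avoided in several settings by using projection, convexity or quadruple inequalities \citep{Schotz2019,PM2026,Schotz2026,IK2026}. These results do not say how large $\Phi_n$ is for a general loss, or when the size of $\W$ has a real statistical cost.

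We answer the first question in the worst case, and exhibit such a cost, under a condition of the type commonly imposed on nonsmooth criteria \citep{CLV2003}. Write $\osc(u,s):=\sup_{|v-u|\le s}|\rho(v)-\rho(u)|$.

\begin{condition}\label{con:B}
There are constants $\gamma\in(0,1]$ and $\Lambda<\infty$ such that, for all $G\in\W$ and $s>0$,
\[
\E\big(\osc(d^2(Y,G),s)^2\mid X\big)\le\Lambda^2s^{2\gamma}\quad\text{almost surely}.
\]
\end{condition}

A Lipschitz loss satisfies Condition~\ref{con:B} with $\gamma=1$ for every distribution of $(X,Y)$. A loss of total variation $V$ has $\int\osc(u,s)^2\dd u\le2V^2s$. It thus satisfies the condition with $\gamma=1/2$ if the variables $d^2(Y,G)$ have uniformly bounded densities given $X$. This is so, for example, when the mean and standard deviation of $Y$ have a bounded joint density given $X$ and the standardized shape of $Y$.

In finite dimensions, Condition~\ref{con:B} gives a modulus of order $\delta^\gamma$. In $\W$, the bracketing integral built from the exact covering numbers is of order $\delta^{\gamma-1/2}$ for $\gamma>1/2$ and is infinite for $\gamma\le1/2$. We prove that the correct worst-case order under Condition~\ref{con:B} is
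\begin{equation}\label{eq:psi}
\psi_\gamma(\delta):=
\begin{cases}
\delta^{\gamma}, & \text{if}~1/2<\gamma\le1,\\
\delta^{1/2}\log^{3/4}(e/\delta), & \text{if}~\gamma=1/2,\\
\delta^{2\gamma-1/2}, & \text{if}~1/4<\gamma<1/2,
\end{cases}
\end{equation}
and that for $\gamma\le1/4$ the process need not be asymptotically equicontinuous. The upper bound holds at every center, and the lower bounds hold at every regular center. In particular, the failure of Condition~\ref{con:A} costs nothing when $\gamma>1/2$. When $\gamma=1/2$, it has a cost that no estimator escapes. Assuming bounded densities of squared distances and quadratic growth, with constants that are not too restrictive, we show that the center of the most probable ball of a small fixed radius has minimax rate $n^{-1/3}\sqrt{\log n}$. The Euclidean rate is $n^{-1/3}$ \citep{KP1990}.

The exponent $3/4$ is that of the grid matching theorem of \citet{LS1989}, and our upper bound at $\gamma=1/2$ follows the treatment of that theorem through $2$-convex bodies in \citet{Talagrand2014}. Measuring the distance between centers by differences of squared distances is in the spirit of \citet{Schotz2019}. \citet{OPW2025} proved that minimizing curves in a Brownian potential have logarithmic Dirichlet energy per unit length, which is a Gaussian counterpart of Theorem~\ref{thm:minimax}(ii) below. For the minimax bound we use the second-moment method \citep{IS2003}. The main work is to construct alternatives that move the target on all scales at once, preserve quadratic growth, and remain undetectable.

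Section~\ref{sec:upper} proves the upper bound and the convergence rates that follow from it. Section~\ref{sec:lower} shows that the bound is sharp, and Section~\ref{sec:minimax} derives the minimax rates. Section~\ref{sec:discussion} describes what remains open.

\section{Upper bound}\label{sec:upper}

All suprema below run over Borel subsets of the compact space $\W$, so they are measurable for the completed $\sigma$-fields. In this section, $C$ denotes a universal constant unless stated otherwise. The loss depends on a center only through its squared distances to the responses. We therefore replace $d$ by
\[
D(G,G'):=\sup_{Y\in\W}|d^2(Y,G)-d^2(Y,G')|\le2d(G,G').
\]

\begin{lemma}\label{lem:partition}
Let $F\in\W$, $0<\delta\le1$ and $\mathcal T:=\{G\in\W:d(G,F)\le\delta\}$. There are Borel partitions $\mathcal B_m$ of $\mathcal T$ and numbers $b_m(G)>0$, $m\ge0$, such that
\[
\log|\mathcal B_m|\le C2^m,\qquad \sum_{m\ge0}b_m(G)^2\le C\delta^2\quad\text{for all }G\in\mathcal T,
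\]
and the cell of $\mathcal B_m$ containing $G$ has $D$-diameter at most $C2^{-m}\min\{b_m(G),2^{-m}\}$.
\end{lemma}

\begin{proof}
For $G\in\mathcal T$, put $z:=G^{-1}-F^{-1}$ and $Z(u):=\int_u^1z$, and define $\tilde z$ and $\tilde Z$ likewise from $\tilde G\in\mathcal T$. Every quantile function $q$ of an element of $\W$ equals $\int_0^1\one_{\{q>x\}}\dd x$, and $\{q>x\}$ is empty or an interval ending at $1$. Hence $|\langle q,z-\tilde z\rangle|\le\|Z-\tilde Z\|_\infty$. Since $d^2(Y,G)=d^2(Y,F)-2\langle Y^{-1}-F^{-1},z\rangle+\|z\|^2$, we get
\begin{equation}\label{eq:D}
D(G,\tilde G)\le\big|\|z\|^2-\|\tilde z\|^2\big|+4\|Z-\tilde Z\|_\infty.
\end{equation}
Let $z=\bar z+\sum_{l\ge0}z_l$ be the decomposition of $z$ into its mean and its Haar levels. Integration gives
\[
Z(u)=\bar z(1-u)+\sum_{l\ge0}\sum_{0\le k<2^l}c_{l,k}T_{l,k}(u),\qquad \|z_l\|^2=2^{l+2}\sum_kc_{l,k}^2,
\]
where $T_{l,k}$ is the tent function of height one on $[k2^{-l},(k+1)2^{-l}]$. Let $b_m=b_m(G)$ be the smallest number of the form $\delta2^j$, with an integer $j\ge-m$, that is at least $\sum_l2^{-|l-m|/4}\|z_l\|$. Young's inequality gives $\sum_mb_m^2\le C\delta^2$. In particular, $b_m$ takes at most $m+C$ values.

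Put $\eta_l:=b_m2^{-m-|l-m|/8}$. We define $\mathcal B_m$ by recording the following data:
\begin{itemize}
\item[(a)] the numbers $b_m$, $\lfloor4^m\bar z/\delta\rfloor$ and $\lfloor4^m\|z\|^2/\delta\rfloor$;
\item[(b)] the integers $n_{l,k}$ obtained by rounding $c_{l,k}/\eta_l$ toward zero;
\item[(c)] the first ball containing $u\mapsto\int_u^1G^{-1}$ in a fixed minimal cover of the concave $1$-Lipschitz functions from $[0,1]$ to $[0,1]$ by uniform balls of radius $4^{-m}$.
\end{itemize}
Suppose that $G$ and $\tilde G$ have the same data. As $\delta2^{-m}\le b_m$, items (a) and (b) give $\|Z-\tilde Z\|_\infty\le\delta4^{-m}+2\sum_l\eta_l\le C2^{-m}b_m$. Item (c) gives $\|Z-\tilde Z\|_\infty\le2\cdot4^{-m}$, and (a) gives $|\|z\|^2-\|\tilde z\|^2|\le\delta4^{-m}$. The diameter bound now follows from \eqref{eq:D}.

It remains to count the cells. There are at most $e^{C2^m}$ possibilities for (a). The same holds for (c), because that class has uniform $\epsilon$-entropy $O(\epsilon^{-1/2})$ \citep{Bronshtein1976}. For (b), the inequality $\|z_l\|\le2^{|l-m|/4}b_m$ yields
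\[
\sum_k|n_{l,k}|\le\sum_kn_{l,k}^2\le S_l:=2^{2m-l+3|l-m|/4}.
\]
The number of points of $\mathbb Z^N$ with $\ell^1$-norm at most an integer $S$ is at most $2^{\min\{N,S\}}\binom{N+S}{S}$. Take $N=2^l$ and $S=\lfloor S_l\rfloor$. The logarithm of this number is at most $C2^l(1+m-l)$ if $l\le m$, and at most $C2^{m-(l-m)/4}(1+l-m)$ if $l>m$. The sum over $l$ is at most $C2^m$.
\end{proof}

We use the following form of the bracketing inequality of \citet{Ossiander1987}; see \citet[Section~9.1]{Talagrand2014}. Let $\mathcal F\ni0$ be a countable class of square-integrable functions, and let $(\mathcal A_m)_{m\ge0}$ be successively finer partitions of $\mathcal F$ with $|\mathcal A_0|=1$ and $|\mathcal A_m|\le2^{2^m}$. Let $A_m(f)$ be the cell containing $f$, and put $\Delta_A:=\sup_{f,f'\in A}|f-f'|$. Then the empirical process $\mathbb G_n$ of an i.i.d.\ sample from $P$ satisfies
\begin{equation}\label{eq:bracket}
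\E\sup_{f\in\mathcal F}|\mathbb G_nf|\le C\sup_{f\in\mathcal F}\sum_{m\ge0}2^{m/2}\|\Delta_{A_m(f)}\|_{L^2(P)}.
\end{equation}
Countability can be dropped if the cells have measurable upper and lower envelopes. Indeed, \eqref{eq:bracket} applies to the finite class formed by $0$ and the upper, or the lower, envelopes of the cells of $\mathcal A_m$. Replacing $f$ by these envelopes costs at most $\sqrt n\max_{A\in\mathcal A_m}\|\Delta_A\|_{L^2(P)}$, which tends to zero as $m\to\infty$ when the right side of \eqref{eq:bracket} is finite.

\begin{theorem}\label{thm:upper}
Suppose that Condition~\ref{con:B} holds with $1/4<\gamma\le1$. Then, for all $F\in\W$, $n\ge1$ and $0<\delta\le1$,
\[
\Phi_n(F,\delta)\le C_\gamma\Lambda\|w\|_2\,\psi_\gamma(\delta),
\]
where $C_\gamma$ depends only on $\gamma$.
\end{theorem}

\begin{proof}
We apply \eqref{eq:bracket} to the functions $w(X)(\rho_G(Y)-\rho_F(Y))$, $G\in\mathcal T$. Let $\mathcal A_m:=\{\mathcal T\}$ for $m<m_0$, and let $\mathcal A_m$ be the common refinement of $\mathcal B_0,\ldots,\mathcal B_{m-m_0}$ for $m\ge m_0$. For a large enough universal $m_0$, we have $|\mathcal A_m|\le2^{2^m}$. If a cell $A\ni G$ has $D$-diameter at most $s$, then $\Delta_A\le2|w(X)|\osc(d^2(Y,G),s)$, so that $\|\Delta_A\|_{L^2(P)}\le2\Lambda\|w\|_2s^\gamma$. Since $\mathcal T$ has $D$-diameter at most $4\delta$,
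\[
\Phi_n(F,\delta)\le C\Lambda\|w\|_2\Big(\delta^\gamma+\sup_{G\in\mathcal T}\sum_{m\ge0}2^{m(1/2-\gamma)}\min\{b_m(G),2^{-m}\}^\gamma\Big).
\]
Let $m_1:=\lceil\log_2(2/\delta)\rceil$. The terms with $m\ge m_1$ contribute at most $\sum_{m\ge m_1}2^{m(1/2-2\gamma)}\le C_\gamma\delta^{2\gamma-1/2}\le C_\gamma\psi_\gamma(\delta)$. If $\gamma\ne1/2$, the other terms contribute at most $C\delta^\gamma\sum_{m<m_1}2^{m(1/2-\gamma)}\le C_\gamma\psi_\gamma(\delta)$. If $\gamma=1/2$, H\"older's inequality bounds their sum by
\[
\sum_{m<m_1}b_m^{1/2}\le m_1^{3/4}\Big(\sum_mb_m^2\Big)^{1/4}\le C\psi_{1/2}(\delta).\qedhere
\]
\end{proof}

Define $r_\gamma(N)$ to be $N^{-1/(4-2\gamma)}$, $N^{-1/3}\sqrt{\log N}$ and $N^{-1/(5-4\gamma)}$, respectively, in the three cases of \eqref{eq:psi}.

\begin{corollary}\label{cor:rate}
Suppose that Condition~\ref{con:B} holds with $1/4<\gamma\le1$ and that $N:=n/\|w\|_2^2\ge2$. Suppose also that, for some $F\in\W$, $\lambda>0$ and $\eta\ge0$,
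\[
M(G)-M(F)\ge\lambda\big(d^2(G,F)-\eta^2\big)\quad\text{for all }G\in\W.
\]
Then every measurable minimizer $\hat F$ of $M_n$ satisfies
\[
P\big(d(\hat F,F)>x(\eta+r_\gamma(N))\big)\le Cx^{\gamma-2},\qquad x\ge2,
\]
where $C$ depends only on $\gamma$, $\Lambda$ and $\lambda$.
\end{corollary}

\begin{proof}
Write $r:=r_\gamma(N)$. Then $r\le1$ and $\psi_\gamma(r)\le C\sqrt Nr^2$, and $\psi_\gamma(\delta)/\delta^\gamma$ is nonincreasing. Let $2(\eta+r)\le\delta\le1$. If $\delta<d(\hat F,F)\le2\delta$, then $(M-M_n)(\hat F)-(M-M_n)(F)\ge3\lambda\delta^2/4$. By Markov's inequality and Theorem~\ref{thm:upper}, this event has probability at most
\[
\frac{C\psi_\gamma(\min\{2\delta,1\})}{\sqrt N\delta^2}\le C(\delta/r)^{\gamma-2}.
\]
Summing over $\delta=2^jx(\eta+r)$, $j\ge0$, gives the result.
\end{proof}

For Lipschitz losses, the stochastic error is thus of order $n^{-1/2}$ with a fixed weight function. It is of order $(nh^p)^{-1/2}$ with kernel weights satisfying $\|w\|_2^2\asymp h^{-p}$. These are the rates that Condition~\ref{con:A} was introduced to deliver.

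\section{Lower bound}\label{sec:lower}

We now show that \eqref{eq:psi} cannot be improved. Throughout this section, $w=1$ and $F$ is regular. Put $Q:=F^{-1}$, which is a bi-Lipschitz map of $[0,1]$ onto itself once we set $Q(0)=0$. Let $\mu$ be the probability measure on $[0,1/2]$ with density $Q'/Q(1/2)$, and define
\[
U_v:=Q(1/2)\one_{(v,1/2]}-Q\one_{(0,1/2]},\qquad 0\le v\le1/2.
\]
Then $\int U_v\,\mu(\mathrm dv)=0$ and $0<\inf_v\|U_v\|\le\sup_v\|U_v\|\le1$. For $h\in L^2(0,1]$, integration by parts gives
\begin{equation}\label{eq:U}
\langle U_v,h\rangle=-Q(1/2)\Big(H(v)-\int H\dd\mu\Big),\qquad H(u):=\int_0^uh.
\end{equation}
Let $\mathcal L$ be the plane spanned by the orthonormal functions $e_j(u):=2\sin(2\pi ju)\one_{(1/2,1]}(u)$, $j=1,2$. Every $U_v$ is orthogonal to $\mathcal L$. Choose $0<t_0\le\inf_v\|U_v\|$ so small that $Q+\zeta$ is nondecreasing for all $\zeta\in\mathcal L$ with $\|\zeta\|\le2t_0$. For such $\zeta$, and for $\theta_j\ge0$ with $\sum_j\theta_j\le1$, the function $Q+\sum_j\theta_jU_{v_j}+\zeta$ is the quantile function of an element of $\W$. Fix $t\in(0,t_0]$. From now on, positive constants $c$ and $C$ may depend on $F$ and $t$.

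We first define a reference distribution $P_*:=(P_1+P_2)/2$. Under both $P_1$ and $P_2$, the response has the form $Y^{-1}=Q+W+\zeta$ with $W\perp\mathcal L$ and $\zeta\in\mathcal L$, so that $W$ and $\zeta$ are functions of $Y$. Under $P_1$, $W=0$ and $\zeta$ has density $(4t^2-\|\zeta\|^2)_+/(8\pi t^4)$. Under $P_2$,
\[
W=\frac t{32}\sum_{j=1}^8U_{V_j},
\]
where $V_1,\ldots,V_8$ have law $\mu$, $\zeta$ is uniform on the disc $\{\|\zeta\|\le2t\}$, and these nine variables are independent. Write $\E_2$ for expectation under $P_2$. Note that $\E_2W=0$, and that $0<\|W\|\le t/4$ holds $P_2$-almost surely.

For $G\in\W$, write $z:=G^{-1}-Q=z^\perp+z^\circ$ with $z^\perp\perp\mathcal L$ and $z^\circ\in\mathcal L$. Then
\begin{equation}\label{eq:disc}
d^2(Y,G)-t^2=\|\zeta-z^\circ\|^2-R_z,\qquad R_z:=t^2-\|W-z^\perp\|^2.
\end{equation}
Given $W$, the variable $\zeta$ has a bounded density in the plane. Hence $d^2(Y,G)$ has a density bounded by $C$ under $P_*$, for every $G$.

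Let $M_*(G):=P_*(d(Y,G)>t)$. If $\|z\|\le t/4$, then $3t^2/4\le R_z\le t^2$. The disc $\{\|\zeta-z^\circ\|^2\le R_z\}$ then contains the origin and lies in $\{\|\zeta\|\le2t\}$. With $x:=\|z^\perp\|^2$, the event $\{d(Y,G)\le t\}$ has probability $(t^2-x)(7t^2/2+x/2-\|z^\circ\|^2)/(8t^4)$ under $P_1$, and $(\E_2R_0-x)/(4t^2)$ under $P_2$. Therefore
\begin{equation}\label{eq:near}
M_*(G)-M_*(F)=\frac{5x}{16t^2}+\frac{x^2}{32t^4}+\frac{(t^2-x)\|z^\circ\|^2}{16t^4}\qquad\text{if }\|z\|\le t/4.
\end{equation}
We also have
\begin{equation}\label{eq:far}
M_*(G)-M_*(F)\ge c\qquad\text{if }\|z\|>t/4.
\end{equation}
To see this, note that $P_1(d(Y,G)\le t)$ is a continuous and compactly supported function of $(\|z^\perp\|,z^\circ)$. Its only maximizer is the origin, since the density of $\zeta$ is strictly radially decreasing on its support. Moreover,
\[
P_2(d(Y,G)\le t)\le\frac{\E_2(R_z)_+}{4t^2}\le\frac{\E_2R_0}{4t^2}=P_2(d(Y,F)\le t),
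\]
where the second inequality holds because $R_z\ge0$ if $\|z^\perp\|\le t/2$, and $R_z\le R_0$ otherwise.

Next we perturb $P_*$. Let $\phi$ be the $C^1$ function that vanishes outside $[0,1]$ and has second derivative $1,-2,1$ on the successive thirds of $[0,1]$. It satisfies $c\min\{u,1-u\}^2\le\phi(u)\le\phi(1/2)$ on $[0,1]$, $|\phi'|\le1/3$ and $\|\phi'\|^2=1/27$. For a small $a>0$, put $J:=\lfloor\frac13\log_2(1/a)\rfloor$. For an array $\xi=(\xi_{l,k})$ with entries in $[-1,1]$, define
\[
z_\xi(u):=a\sum_{l=1}^J\sum_{0\le k<2^{l-1}}\xi_{l,k}\,\phi'(2^lu-k),\qquad
\Omega(x):=a\sum_{l=1}^J\min\{a,2^l|x|\}.
\]
The function $z_\xi$ vanishes outside $(0,1/2)$, is bounded by $aJ$, and is $4a^{2/3}$-Lipschitz. For small $a$, we thus have $\|z_\xi\|\le t/4$, and $Q+z_\xi$ is the quantile function of a regular $F_\xi\in\W$. Write $R_\xi:=R_{z_\xi}$. The function $\Omega$ is even, is nondecreasing and concave on $[0,\infty)$, equals $a^2J$ outside $[-a,a]$, and satisfies $|\Omega'|\le2a^{2/3}$. For $\beta>0$ with $2\beta a^{2/3}\le1$, define
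\[
\mathrm dP_\xi:=(1+g_\xi)\dd P_*,\qquad g_\xi:=-\beta\,\Omega'(\|\zeta\|^2-R_\xi)\,\one_{\{W\ne0\}}.
\]
Under $P_2$, the variable $\|\zeta\|^2$ is uniform on $[0,4t^2]$ and independent of $W$ and of the angle of $\zeta$. Since $\Omega'$ is odd, $P_\xi$ is a probability measure for small $a$, and $P_\xi\le2P_*$.

The perturbation moves mass from just outside the ball of radius $t$ around $F_\xi$ to just inside it, on $J$ scales. The next two lemmas show that this is enough to make $F_\xi$ the target.

\begin{lemma}\label{lem:interp}
For all $\xi$, $z\in L^2(0,1]$ and $0<\kappa\le1$, the function $h:=z^\perp-z_\xi$ satisfies
\[
|\langle z_\xi,h\rangle|\le\kappa\|h\|^2+C\kappa^{-1}\E_2\Omega(R_z-R_\xi).
\]
\end{lemma}

\begin{proof}
Extend $h$ by zero to $\R$, let $H$ be as in \eqref{eq:U}, and put
\[
D_l(u):=2^l\big|H(u)-2H(u+2^{-l}/3)+H(u+2\cdot2^{-l}/3)\big|.
\]
Let $I_l$ be the union of the left thirds of the dyadic intervals of length $2^{-l}$ in $[0,1/2]$. Integrating by parts and using the form of $\phi''$, we get $|\langle z_\xi,h\rangle|\le\sum_{l=1}^J\int_{I_l}aD_l$. By Plancherel's identity,
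\[
\sum_{l}\int_\R D_l^2=\frac1{2\pi}\int_\R|\hat h(\omega)|^2\sum_l\frac{4^l|1-e^{\ii\omega2^{-l}/3}|^4}{\omega^2}\dd\omega\le C\|h\|^2,
\]
because the $l$th summand is at most $C\min\{(\omega2^{-l})^2,(\omega2^{-l})^{-2}\}$. Considering the cases $D_l\ge a/\kappa$ and $D_l<a/\kappa$ separately shows that
\[
aD_l\le\kappa D_l^2+\kappa^{-1}a\min\{a,D_l\}.
\]
For every constant $b$, the triangle inequality gives $\int_{I_l}\min\{a,D_l\}\le2\int_0^{1/2}\min\{a,2^l|H-b|\}$. Hence
\begin{equation}\label{eq:interp}
|\langle z_\xi,h\rangle|\le C\kappa\|h\|^2+2\kappa^{-1}\inf_{b\in\R}\int_0^{1/2}\Omega(H(u)-b)\dd u.
\end{equation}
On the other hand, \eqref{eq:U} shows that
\begin{equation}\label{eq:sum}
R_z-R_\xi=-\vartheta\sum_{j=1}^8H(V_j)+\text{const},\qquad\vartheta:=tQ(1/2)/16\le1,
\end{equation}
where the constant does not depend on $V_1,\ldots,V_8$. Condition on $V_2,\ldots,V_8$. Since $\Omega(\vartheta x)\ge\vartheta\Omega(x)$ and the density of $\mu$ is bounded below, the infimum in \eqref{eq:interp} is at most $C\E_2\Omega(R_z-R_\xi)$. Rescaling $\kappa$ completes the proof.
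\end{proof}

\begin{lemma}\label{lem:growth}
Let $M_\xi(G):=P_\xi(d(Y,G)>t)$. There are $\beta_0,\lambda_0>0$, depending only on $F$ and $t$, such that for $\beta=\beta_0$ and all sufficiently small $a$,
\[
M_\xi(G)-M_\xi(F_\xi)\ge\lambda_0\,d^2(G,F_\xi)\quad\text{for all $\xi$ and all $G\in\W$}.
\]
\end{lemma}

\begin{proof}
Suppose first that $\|z\|\le t/4$, and put $h:=z^\perp-z_\xi$. The ray from the origin of $\mathcal L$ with angle $\theta$ meets the disc $\{\|\zeta-z^\circ\|^2\le R_z\}$ in a segment $\{\|\zeta\|^2\le y(\theta)\}$. Explicitly,
\[
\sqrt{y(\theta)}=p_\theta+\sqrt{R_z-\|z^\circ\|^2+p_\theta^2},
\]
where $p_\theta$ is the component of $z^\circ$ along the ray. Integrating $g_\xi$ along rays gives
\begin{equation}\label{eq:gain}
M_\xi(G)-M_*(G)=\frac\beta{8t^2}\Big(\E_2\Omega\big(y(\theta)-R_\xi\big)-a^2J\Big),
\end{equation}
where $\theta$ is the angle of $\zeta$. The expectation vanishes for $G=F_\xi$. The formula for $y$ shows that $\frac14\sum_{j=0}^3y(\theta+j\pi/2)=R_z$. Thus one of the four numbers $|y(\theta+j\pi/2)-R_\xi|$ is at least $|R_z-R_\xi|$, and the expectation in \eqref{eq:gain} is at least $\frac14\E_2\Omega(R_z-R_\xi)$.

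The first two terms on the right of \eqref{eq:near} form a convex function of $x$ whose derivative lies between $c$ and $C$. Also, $\|z^\perp\|^2-\|z_\xi\|^2=\|h\|^2+2\langle z_\xi,h\rangle$. It follows that
\[
M_\xi(G)-M_\xi(F_\xi)\ge c\big(\|h\|^2+\|z^\circ\|^2\big)-C|\langle z_\xi,h\rangle|+\frac\beta{32t^2}\E_2\Omega(R_z-R_\xi).
\]
Apply Lemma~\ref{lem:interp} with a small $\kappa$, and then choose $\beta_0$ large. As $d^2(G,F_\xi)=\|h\|^2+\|z^\circ\|^2$, this proves the assertion for $\|z\|\le t/4$.

For every $G$, we have
\begin{equation}\label{eq:unif}
|M_\xi(G)-M_*(G)|\le\int|g_\xi|\dd P_*\le C\beta a^2J.
\end{equation}
Moreover, $M_*(F_\xi)\to M_*(F)$ uniformly in $\xi$ as $a\to0$. The case $\|z\|>t/4$ therefore follows from \eqref{eq:far} and $d\le1$.
\end{proof}

Now let the $\xi_{l,k}$ be independent and uniform on $[-1,1]$, with joint law $\Pi$. Then
\begin{equation}\label{eq:norm}
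\E_\Pi\|z_\xi\|^2=a^2J/162,\qquad \Var_\Pi\|z_\xi\|^2\le Ca^4\sum_{l\ge1}l2^l4^{-l}\le Ca^4.
\end{equation}
The variance bound holds because two of the functions $\phi'(2^l\cdot-k)$ are orthogonal unless their supports are nested, in which case their inner product is bounded by the smaller length. So $F_\xi$ is typically at distance of order $a\sqrt J$ from $F$. In contrast, the following bound does not involve $J$.

\begin{lemma}\label{lem:tv}
For a Borel set $A$ with $\Pi(A)>0$, let $\bar P_A:=\Pi(A)^{-1}\int_AP_\xi^n\,\Pi(\mathrm d\xi)$. The total variation distance between $\bar P_A$ and $P_*^n$ is at most $C(n\beta^2a^3)^{1/2}/\Pi(A)$.
\end{lemma}

\begin{proof}
Let $\xi$ and $\xi'$ be independent with law $\Pi$, and put $\Gamma:=\int g_\xi g_{\xi'}\dd P_*$. Expectations and $L^r$ norms in this proof refer to $(\xi,\xi')$. We claim that
\begin{equation}\label{eq:claim}
\|\Gamma\|_{L^r}\le C\beta^2a^3r\qquad\text{for all integers }r\ge1.
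\end{equation}
We may assume that $\epsilon:=n\beta^2a^3$ is small. Then \eqref{eq:claim} bounds the $\chi^2$-divergence of $\bar P_A$ from $P_*^n$ by
\[
\frac{\E\big[\one_A(\xi)\one_A(\xi')((1+\Gamma)^n-1)\big]}{\Pi(A)^2}
\le\frac{\E e^{n|\Gamma|}-1}{\Pi(A)^2}\le\frac1{\Pi(A)^2}\sum_{r\ge1}\frac{(C\epsilon r)^r}{r!}\le\frac{C\epsilon}{\Pi(A)^2},
\]
which implies the lemma.

To prove \eqref{eq:claim}, use Plancherel's identity to write
\[
\Gamma=\frac{\beta^2}{8t^2}\E_2\int_\R\Omega'(x-R_\xi)\Omega'(x-R_{\xi'})\dd x
=\frac{\beta^2}{16\pi t^2}\int_\R|\widehat{\Omega'}(\omega)|^2\,\E_2e^{\ii\omega(R_\xi-R_{\xi'})}\dd\omega.
\]
Since $\Omega'(x)=a\sum_l2^l\operatorname{sgn}(x)\one_{\{|x|<a2^{-l}\}}$, we have
\[
|\widehat{\Omega'}(\tau/a)|=a^2\sum_{l=1}^J\frac{2(1-\cos(\tau2^{-l}))}{|\tau|2^{-l}}\le Ca^2\min\{1,2^J/|\tau|\}.
\]
By \eqref{eq:sum} and the independence of the $V_j$, it follows that
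\begin{equation}\label{eq:Gamma}
|\Gamma|\le C\beta^2a^3\int_\R|\chi(\tau)|^8\min\{1,4^J/\tau^2\}\dd\tau,
\end{equation}
where
\[
\chi(\tau):=\int\exp\Big(\ii\tau\vartheta\sum_{l,k}(\xi_{l,k}-\xi'_{l,k})2^{-l}\phi(2^lv-k)\Big)\,\mu(\mathrm dv).
\]

Fix $1\le l\le J$, and let $\mathcal G$ be generated by the coordinates of $\xi$ and $\xi'$ at levels below $l$. Split the integral defining $\chi(\tau)$ over the dyadic intervals of length $2^{-l}$. Given $\mathcal G$, the $2^{l-1}$ pieces are independent and bounded by $C2^{-l}$. Hoeffding's inequality, applied to the real and imaginary parts, gives
\[
\|\chi(\tau)-\E(\chi(\tau)\mid\mathcal G)\|_{L^{8r}}\le C(r2^{-l})^{1/2}.
\]
The characteristic function of $\xi_{l,k}-\xi'_{l,k}$ is $(\sin x/x)^2\le\min\{1,x^{-2}\}$. Keeping only this factor and using the lower bound on $\phi$, we obtain
\[
|\E(\chi(\tau)\mid\mathcal G)|\le C\int_0^1\min\big\{1,(\tau\vartheta2^{-l}\phi(u))^{-2}\big\}\dd u\le C(2^l/|\tau|)^{1/2}.
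\]
For $|\tau|\ge4r$, choose the largest $l\le J$ with $2^l\le(r|\tau|)^{1/2}$. The last two bounds give $\|\chi(\tau)\|_{L^{8r}}\le C(r/|\tau|)^{1/4}+C(r2^{-J})^{1/2}$. Since $|\chi|\le1$, we conclude that for all $\tau$,
\[
\big\||\chi(\tau)|^8\big\|_{L^r}\le C\min\{1,r^2/\tau^2\}+Cr2^{-J}.
\]
The integral of the right side against $\min\{1,4^J/\tau^2\}\dd\tau$ is at most $Cr$. Minkowski's inequality in \eqref{eq:Gamma} now yields \eqref{eq:claim}.
\end{proof}

\begin{theorem}\label{thm:critical}
Let $F$ be regular, $0<t\le t_0$ and $Y\sim P_*$. Let $\rho$ be any loss of bounded variation whose one-sided limits at $t^2$ differ. Then Condition~\ref{con:B} holds with $\gamma=1/2$, and there is $c>0$ such that
\[
\Phi_n(F,\delta)\ge c\,\delta^{1/2}\log^{3/4}(1/\delta)
\]
for all sufficiently small $\delta$ and all $n\ge\delta^{-2}$.
\end{theorem}

\begin{proof}
Constants may now depend on $\rho$. Condition~\ref{con:B} follows from the bound on the densities of $d^2(Y,G)$. Take $a:=\delta/\sqrt{\log(1/\delta)}$ and $\beta:=(\epsilon/(na^3))^{1/2}$. Here $\epsilon>0$ is fixed so small that Lemma~\ref{lem:tv} places $\bar P:=\int P_\xi^n\,\Pi(\mathrm d\xi)$ within total variation distance $1/4$ of $P_*^n$. This choice of $\beta$ is allowed, since $\beta a^{2/3}\le\epsilon^{1/2}\delta a^{-5/6}\to0$. We have $a^2J/\delta^2\to1/(3\log2)$. By \eqref{eq:norm}, the set of $\xi$ with $c\delta\le\|z_\xi\|\le\delta$ has $\Pi$-probability tending to one as $\delta\to0$. Fix such a $\xi$, and put $f_\xi:=\rho_F-\rho_{F_\xi}$.

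Outside a countable set, $\rho(u)=\text{const}+\int\one_{\{u>s\}}\,\nu(\mathrm ds)$ for a finite signed measure $\nu$ with $\nu(\{t^2\})\ne0$. Both $F$ and $F_\xi$ have $z^\circ=0$. Using \eqref{eq:disc} and integrating over $\|\zeta\|^2$ as in \eqref{eq:gain}, we get
\[
\int f_\xi\dd(P_\xi-P_*)=\frac\beta{8t^2}\int\Big(\E_2\Omega(R_0-R_\xi+s-t^2)-\Omega(s-t^2)\Big)\,\nu(\mathrm ds).
\]
At $s=t^2$, the integrand is at least $c\|z_\xi\|^2$, by Lemma~\ref{lem:interp} with $z=0$ and $\kappa=1/2$. Its absolute value never exceeds $a^2J\le C\delta^2$. It vanishes for $|s-t^2|>3\delta$, because $|R_0-R_\xi|\le2\delta$ and $a\le\delta$. Since $|\nu|(\{s:0<|s-t^2|\le3\delta\})\to0$, we obtain for small $\delta$ that
\[
\sqrt n\,\Big|\int f_\xi\dd(P_\xi-P_*)\Big|\ge c\sqrt n\,\beta\delta^2=c\,\epsilon^{1/2}\delta^{1/2}\log^{3/4}(1/\delta)=:2L_\delta.
\]
Also, $\int f_\xi^2\dd P_\xi\le2\int f_\xi^2\dd P_*\le C\delta=o(L_\delta^2)$. Let $\mathbb P_n$ be the empirical measure. By Chebyshev's inequality, the event
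\[
\sup_{d(G,F)\le\delta}\sqrt n\,\Big|\int(\rho_G-\rho_F)\dd(\mathbb P_n-P_*)\Big|\ge L_\delta
\]
has $\bar P$-probability tending to one as $\delta\to0$, uniformly in $n\ge\delta^{-2}$. Its $P_*^n$-probability is then at least $1/2$ for small $\delta$, so that $\Phi_n(F,\delta)\ge L_\delta/2$.
\end{proof}

The other values of $\gamma$ need only one scale at a time.

\begin{proposition}\label{prop:other}
Let $F$ be regular and $\gamma\in(0,1]\setminus\{1/2\}$. There are a loss and a distribution of $Y$ that satisfy Condition~\ref{con:B} with this $\gamma$, and a constant $c>0$, such that for all sufficiently small $\delta$,
\[
\liminf_{n\to\infty}\Phi_n(F,\delta)\ge
\begin{cases}
c\,\psi_\gamma(\delta), & \text{if}~\gamma>1/4,\\
c, & \text{if}~\gamma=1/4,\\
\infty, & \text{if}~\gamma<1/4.
\end{cases}
\]
\end{proposition}

\begin{proof}
For $\gamma>1/2$, take $\rho(u)=\min\{|u-t^2|,1\}^\gamma$, so that $\osc(u,s)\le s^\gamma$. Let $Y^{-1}$ be uniform on $\{Q+te_1,Q+te_2\}$, and let $G^{-1}=Q+\delta e_1$. Then $\rho_G(Y)-\rho_F(Y)$ takes the values $(2t\delta-\delta^2)^\gamma$ and $\delta^{2\gamma}$. The central limit theorem gives the assertion.

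For $\gamma<1/2$, take $\rho=\one_{(t^2,\infty)}$. For $l\ge2$, put $N_l:=2^{l-1}$ and $a_l:=\kappa2^{-l}$, with a small constant $\kappa\in(0,t]$. Let $P^{(l)}$ be the law of the response with
\[
Y^{-1}=Q+tU_v/\|U_v\|+\zeta,\qquad v=(k+1/2)2^{-l},
\]
where $k$ is uniform on $\{0,\ldots,N_l-1\}$ and, independently, $\zeta$ is uniform on the disc $\{\|\zeta\|\le a_l\}$ in $\mathcal L$. Let $P:=\sum_{l\ge2}p_lP^{(l)}$, with $p_l$ proportional to $2^{-4\gamma l}$. Under $P^{(l)}$, each $d^2(Y,G)$ has a density bounded by $a_l^{-2}$. Hence
\[
P\big(|d^2(Y,G)-t^2|\le s\big)\le\sum_lp_l\min\{1,2sa_l^{-2}\}\le Cs^{2\gamma},
\]
with $C$ depending also on $\gamma$ and $\kappa$. This verifies Condition~\ref{con:B}.

Fix $l\ge2$ with $2^{-l}\le\delta$. For signs $\sigma_k\in\{-1,1\}$, let $h(u):=a_l\sum_{k<N_l}\sigma_k\phi'(2^lu-k)$. As $h$ is $2\kappa$-Lipschitz, $Q+h$ is the quantile function of some $G_\sigma\in\W$ when $\kappa$ is small, and $d(G_\sigma,F)\le a_l\le\delta$. By \eqref{eq:U}, under $P^{(l)}$,
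\[
d^2(Y,G_\sigma)-t^2=\|\zeta\|^2+\|h\|^2+\frac{2tQ(1/2)}{\|U_v\|}\Big(H(v)-\int H\dd\mu\Big).
\]
Here $H(v)=\sigma_ka_l2^{-l}\phi(1/2)$. Since the density of $\mu$ is bounded below, $|\int H\dd\mu|\le(1-c)a_l2^{-l}\phi(1/2)$. The last term in the display thus has sign $\sigma_k$ and absolute value at least $ca_l^2/\kappa$, which exceeds $2a_l^2$ for small $\kappa$. Therefore $\rho_{G_\sigma}(Y)=(1+\sigma_k)/2$ under $P^{(l)}$.

Every function has variance under $P$ at least $p_l$ times its variance under $P^{(l)}$. Let $Z_k$, $k<N_l$, be independent standard normal variables with average $\bar Z$. The multivariate central limit theorem and the Sudakov--Fernique inequality give
\[
\liminf_{n\to\infty}\Phi_n(F,\delta)\ge\frac12\Big(\frac{p_l}{N_l}\Big)^{1/2}\E\max_\sigma\sum_{k<N_l}\sigma_k(Z_k-\bar Z)\ge c\,2^{l(1/2-2\gamma)}.
\]
Take the smallest admissible $l$ if $\gamma\ge1/4$, and let $l\to\infty$ otherwise.
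\end{proof}

Theorem~\ref{thm:upper} is therefore sharp in $\delta$ for every $\gamma$ that it covers, and its range of $\gamma$ cannot be extended.

\section{Minimax rates}\label{sec:minimax}

A large modulus does not by itself rule out a better estimator. We now show that the logarithm at $\gamma=1/2$ is a feature of the estimation problem. Fix a regular $F$, for instance the uniform distribution function, and a radius $t\in(0,t_0]$ as in Section~\ref{sec:lower}. Take $\rho=\one_{(t^2,\infty)}$.

Let $\mathcal P(K,\lambda)$ be the set of distributions $P$ on $\W$ with the following two properties. First, $d^2(Y,G)$ has a density bounded by $K$ for every $G\in\W$. Second, there is $F_P\in\W$ such that
\[
P(d(Y,F_P)\le t)-P(d(Y,G)\le t)\ge\lambda\,d^2(G,F_P)\quad\text{for all }G\in\W.
\]
Let $\hat F$ be a measurably chosen center of a closed ball of radius $t$ that contains the largest number of the observations. Put $r_n:=n^{-1/3}\sqrt{\log n}$.

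\begin{theorem}\label{thm:minimax}
Let $K$ be sufficiently large and $\lambda>0$ sufficiently small, depending on $F$ and $t$.
\begin{itemize}
\item[(i)] There are $c,C>0$ such that, for all large $n$,
\[
c\,r_n\le\inf_{\tilde F}\sup_{P\in\mathcal P(K,\lambda)}\E\,d(\tilde F,F_P)\le\sup_{P\in\mathcal P(K,\lambda)}\E\,d(\hat F,F_P)\le C\,r_n,
\]
where the infimum is over all estimators based on $Y_1,\ldots,Y_n$.
\item[(ii)] The fixed distribution $P_*$ belongs to $\mathcal P(K,\lambda)$ with $F_{P_*}=F$, and
\[
\lim_{\kappa\downarrow0}\limsup_{n\to\infty}P_*^n\big(d(\hat F,F)\le\kappa r_n\big)=0.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Every $P\in\mathcal P(K,\lambda)$ satisfies Condition~\ref{con:B} with $\gamma=1/2$ and $\Lambda^2=2K$. Integrating the tail bound of Corollary~\ref{cor:rate}, with $w=1$ and $\eta=0$, gives the upper bound in (i).

For the lower bound, take $\beta=\beta_0$ and $a=(\epsilon/n)^{1/3}$ with a small fixed $\epsilon>0$. Then $a\sqrt J$ is of order $\epsilon^{1/3}r_n$. By $P_\xi\le2P_*$ and Lemma~\ref{lem:growth}, for large $n$ every $P_\xi$ lies in $\mathcal P(K,\lambda)$ and has target $F_\xi$. Let $\xi\sim\Pi$, and fix $u$ with $\sigma(u)^2:=\E_\Pi z_\xi(u)^2>0$. The variable $z_\xi(u)$ is a sum of independent centered uniform variables, so its fourth moment is at most $3\sigma(u)^4$. By symmetry and the Paley--Zygmund inequality, each of the sets
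\[
A_\pm:=\{\xi:\pm z_\xi(u)\ge\sigma(u)/2\}
\]
has probability at least $3/32$. If $\epsilon$ is small enough, Lemma~\ref{lem:tv} shows that $\bar P_{A_+}$ and $\bar P_{A_-}$ are within total variation distance $1/2$. For any estimator $\tilde F$, put $\tilde z:=\tilde F^{-1}-Q$. Averaging over both $\xi$ and the sample, we get
\[
\E|\tilde z(u)-z_\xi(u)|\ge\frac{\sigma(u)}2\cdot\frac3{32}\Big(\bar P_{A_+}(\tilde z(u)\le0)+\bar P_{A_-}(\tilde z(u)>0)\Big)\ge c\,\sigma(u).
\]
Since $\sigma(u)\le a\sqrt J$, it follows from \eqref{eq:norm} that
\begin{equation}\label{eq:bayes}
\E\,d(\tilde F,F_\xi)\ge\int_0^1\E|\tilde z(u)-z_\xi(u)|\dd u\ge\frac c{a\sqrt J}\int_0^1\sigma(u)^2\dd u\ge c\,a\sqrt J.
\end{equation}
This proves (i).

The first assertion in (ii) follows from \eqref{eq:near} and \eqref{eq:far}. For the second, keep the same $a$ and $\beta$. By Lemma~\ref{lem:growth} and \eqref{eq:norm}, with $\Pi$-probability tending to one we have $M_\xi(F)-M_\xi(F_\xi)\ge2c\,\epsilon^{2/3}r_n^2$ and $\|z_\xi\|\le Cr_n$. For such $\xi$, the variance of $M_n(F)-M_n(F_\xi)$ under $P_\xi^n$ is at most $Cr_n/n=o(r_n^4)$. Since $M_n(\hat F)\le M_n(F_\xi)$, Chebyshev's inequality and Lemma~\ref{lem:tv} show that the event
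\[
\mathcal E:=\big\{M_n(F)-M_n(\hat F)\ge c\,\epsilon^{2/3}r_n^2\big\}
\]
has $P_*^n$-probability at least $1-C\epsilon^{1/2}-o(1)$. On $\mathcal E$, we have $(M_n-M_*)(F)-(M_n-M_*)(\hat F)\ge c\,\epsilon^{2/3}r_n^2$, because $F$ minimizes $M_*$. Markov's inequality and Theorem~\ref{thm:upper}, with $\delta=\kappa r_n$, now give
\[
\limsup_{n\to\infty}P_*^n\big(d(\hat F,F)\le\kappa r_n\big)\le C\epsilon^{1/2}+C\epsilon^{-2/3}\kappa^{1/2}.
\]
Let $\kappa\to0$ and then $\epsilon\to0$.
\end{proof}

By (ii), the sequence $n^{1/3}d(\hat F,F)$ diverges in probability under $P_*$. This happens although the population criterion is a polynomial with a nondegenerate minimum near $F$, by \eqref{eq:near}.

The same construction settles a regression problem. Let $X$ be uniform on $[-1,1]^p$, and let $\alpha>0$. Let $\mathcal R(\alpha,K,\lambda)$ consist of the distributions of $(X,Y)$ whose conditional laws $P^x$ of $Y$ given $X=x$ satisfy the following requirements:
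\begin{itemize}
\item[(a)] under every $P^x$, each $d^2(Y,G)$ has a density bounded by $K$;
\item[(b)] for every $G$, the function $x\mapsto P^x(d(Y,G)>t)$ has H\"older norm of order $\alpha$ at most $K$;
\item[(c)] the law $P^0$ at $x=0$ belongs to $\mathcal P(K,\lambda)$.
\end{itemize}

\begin{theorem}\label{thm:regression}
Let $K$ be sufficiently large and $\lambda>0$ sufficiently small, depending on $F$ and $t$. For all $\alpha>0$ and $p\ge1$, as $n\to\infty$,
\[
\inf_{\tilde F}\sup_{\mathcal R(\alpha,K,\lambda)}\E\,d(\tilde F,F_{P^0})\asymp s_n:=\Big(\frac{\log^{3/2}n}{n}\Big)^{\alpha/(3\alpha+2p)},
\]
where the infimum is over all estimators based on $(X_i,Y_i)$, $1\le i\le n$.
\end{theorem}

\begin{proof}
Put $h_n:=s_n^{2/\alpha}$, so that $nh_n^p=s_n^{-3}\log^{3/2}n$. Let $k_1$ be a bounded kernel supported in $[-1,1]^p$ that integrates to one and has vanishing moments of all positive orders below $\alpha$. Take $w(x):=2^ph_n^{-p}k_1(x/h_n)$. By (b) and Taylor's theorem, $|M(G)-P^0(d(Y,G)>t)|\le Ch_n^\alpha=Cs_n^2$ for all $G$. Corollary~\ref{cor:rate} thus applies at $F_{P^0}$ with $\gamma=1/2$, $\eta=Cs_n$ and $N\asymp nh_n^p$. A minimizer of $M_n$ exists because $M_n$ takes finitely many values. As $r_{1/2}(N)\asymp s_n$, the upper bound follows.

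For the lower bound, let $k_2:\R^p\to[0,1]$ be smooth and supported in $[-1,1]^p$, with $k_2(0)=1$. Take $\beta=\beta_0$ and $a=\epsilon^{1/3}s_n/\sqrt{\log n}$, and define
\[
P^x:=P_*+k_2(x/h_n)(P_\xi-P_*).
\]
Requirements (a) and (c) hold as before, with $F_{P^0}=F_\xi$. By \eqref{eq:unif}, the norm in (b) is at most $1+Ch_n^{-\alpha}a^2J\le1+C\epsilon^{2/3}$, so (b) holds for small $\epsilon$ if $K\ge2$. The joint law of $(X,Y)$ has density $1+k_2(X/h_n)g_\xi(Y)$ with respect to the product of the uniform law and $P_*$. In the proof of Lemma~\ref{lem:tv}, $\Gamma$ is therefore multiplied by $\E k_2(X/h_n)^2\le h_n^p$. Its conclusion then holds with $n\beta^2a^3$ replaced by $nh_n^p\beta_0^2a^3=\beta_0^2\epsilon$. For small $\epsilon$, the argument leading to \eqref{eq:bayes} bounds the risk below by $ca\sqrt J\asymp s_n$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\citet{IJP2026} hoped that the effect of the failure of Condition~\ref{con:A} could be confined to a logarithm. For the entropy integral this is false \citep{IJ2026}. Our results show that for the empirical process itself it is true under Condition~\ref{con:B} exactly when $\gamma\ge1/2$, and that a logarithm is needed only at $\gamma=1/2$. The reason is that a response sees a center only through its norm and the primitive of its quantile function, as in \eqref{eq:D}. Covering numbers in the Wasserstein metric ignore this integration.

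Several questions remain. We have shown that the modulus is sharp for all $\gamma>1/4$, but we have proved minimax lower bounds only for the indicator loss with a small radius and $\gamma=1/2$. The targets $F_\xi$ are regular, while the responses drawn from $P_2$ have gaps in their supports. Our lower bound at $\gamma=1/2$ therefore does not cover responses restricted to the two-sided Lipschitz classes of \citet{IJP2026}. Corollary~\ref{cor:rate} treats a deterministic weight function at one predictor value, so estimated weights and uniformity in the predictor need additional steps. Finally, the homogenization theorem of \citet{OPW2025} suggests that $d(\hat F,F)/r_n$ may converge in probability to a constant under $P_*$. We have not proved this.

\end{document}
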